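\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\WW}{\mathfrak{W}}
\newcommand{\ir}{[0,\vartheta]\times \mathbb{R}^n}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cav}{\operatorname{cav}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{The Rate of Convergence of the Programmed Iteration Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error of the $k$-th programmed iteration in a game of approach in $\R^n$, $n\geq2$, is studied. It is measured by an enlargement of the target. For games with simple motions the error is bounded by a recursion of concave envelopes which involves neither time nor target. If the Hamiltonian is linear, this bound is attained up to the factor $n+1$ in the number of iterations. For bounded Lipschitz dynamics the error is $O(1/k)$ whenever the vectograms of the first player are Minkowski summands of one convex compact set. In a class of games given by smooth vectograms up to translation, this condition is also necessary for a uniform bound of that order. The worst-case order is found for every shape of the vectogram and for every finite number of controls of the second player.
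\end{abstract}

\section{Introduction}
A differential game describes a controlled process in which some of the inputs are chosen by an opponent or are unknown. The subject goes back to R.~Isaacs \cite{Isaacs}. For the problem of approach, the alternative theorem of N.N.~Krasovskii and A.I.~Subbotin \cite{KS} reduces the game to the construction of one set, the solvability set of the first player. The Programmed Iteration Method of A.G.~Chentsov \cite{Ch75,Ch76,SC} represents this set as the intersection of a decreasing sequence $W_k$, each term of which is obtained from the preceding one by solving ordinary control problems. Yu.~Averboukh \cite{Av} found a transformation of games which preserves every $W_k$ separately. In practice only finitely many iterations are made, so one has to know how accurate $W_k$ is. In other words, one has to know how much the second player loses if he may choose his control only $k$ times, at moments which he selects during the play.

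The qualitative character of the convergence was studied in \cite{AC}. An error of order at most $k^{-1/2}$ follows from the classical estimates for a fixed partition of time \cite{KS,Soug}. First order estimates for fixed partitions are known when the controls enter the dynamics through separate terms, see \cite{DI}. The square root is known to occur in particular bilinear games: in vector balancing \cite{Spencer,KoSe}, and in online optimization with a limited number of switches \cite{CYLK}. We are not aware of a result which says what property of a game determines the rate.

The present paper addresses this question. As in \cite{Av}, two problems are compared iteration by iteration. The iterations of a game with simple motions are estimated by a recursion on the unit ball of adjoint vectors, and the estimate is two-sided when the Hamiltonian is linear (Theorem \ref{th_rec}). For nonlinear games with coupled controls we give a geometric condition for the order $1/k$ and show that, for classes of games given by smooth vectograms, it cannot be weakened (Theorem \ref{th_slide}). Finally we find the worst-case order for a given shape of the vectograms and for a given number of controls (Theorem \ref{th_orders}).

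The upper bounds rest on a set version of control with a guide \cite{KS}. Concave envelopes and martingales of adjoint vectors are borrowed from repeated games with incomplete information \cite{AM,MZ}. The construction of a convex function from a supremum over martingales is a device of the theory of Banach spaces \cite{Pisier}.

\section{Definitions and Preliminaries}
We consider the system
\begin{equation}\label{sys}
\dot x=f(x,u,v),\qquad t\in[0,\vartheta],\quad x\in\R^n,\quad u\in P,\quad v\in Q,
\end{equation}
under the following assumptions.
\begin{enumerate}
\item $n\geq 2$; $P$ and $Q$ are compact subsets of finite dimensional spaces.
\item $f$ is continuous and $\|f\|\leq S$.
\item $f$ is Lipschitz in $x$ with constant $L$.
\end{enumerate}
The first player chooses $u$ by a counterstrategy and wants the position $(t,x)$ to reach a closed set $M\subset\ir$. The second player chooses $v$ by a positional strategy. If $f$ does not depend on $x$, we speak of {\it simple motions} and drop the argument $x$.

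We write $\BB$ for the closed unit ball, $h_C$ for the support function of a set $C$, and $E[t]\triangleq\{x:(t,x)\in E\}$. The set $F(x,v)\triangleq\co f(x,P,v)$ is the {\it vectogram} of the first player. A {\it $v$-motion} is a solution of the inclusion $\dot x\in F(x,v)$; these are the motions generated by slide controls of the first player. Put
$$H(x,q)\triangleq\min_{v\in Q}h_{F(x,v)}(q),\qquad D_v(x,q)\triangleq h_{F(x,v)}(q)-H(x,q)\geq 0.$$
Thus $H$ is the Hamiltonian, and $D_v(x,q)$ shows how far $v$ is from being optimal against the direction $q$.

We take the program absorption operator in the form used in \cite{Av}. A position $(t_*,x_*)\in E$ belongs to $A_M(E)$ if for every $v\in Q$ some $v$-motion starting at $(t_*,x_*)$ reaches $M$ at a moment $\xi\in[t_*,\vartheta]$ and stays in $E$ on $[t_*,\xi]$. Let
$$W_0\triangleq([0,\vartheta)\times\R^n)\cup M,\qquad W_{k+1}\triangleq A_M(W_k).$$
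The usual choice $W_0=\ir$ gives the same $W_k$ for $k\geq1$. By Chentsov's theorem (see \cite{SC,Av}) the solvability set $\WW(M)$ satisfies
$$\WW(M)=\bigcap_{k}W_k,\qquad A_M(\WW(M))=\WW(M).$$
Since $A_M$ is monotone, every set $E$ with $A_M(E)=E$ lies in $\WW(M)$. Applying this to $E=T\cup\WW(M)$ we obtain the following property.

\medskip\noindent
{\bf (G)} {\it If from every position of a set $T$, for every $w\in Q$, some $w$-motion reaches $\WW(M)$ and stays in $T$ until then, then $T\subset\WW(M)$.}
\medskip

Let $M^r\triangleq M+(\{0\}\times r\BB)$. The {\it error of the $k$-th iteration} is
$$e_k(M)\triangleq\inf\{r\geq0: W_k\subset\WW(M^r)\},\qquad e_k\triangleq\sup_M e_k(M).$$
So $e_k(M)$ is the miss which the first player can really guarantee from $W_k$. If the method is applied to the sublevel sets of a $1$-Lipschitz terminal payoff, it gives the value function with uniform error at most $e_k$.

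In another common form of the method the constant $v$ in the definition of $A_M$ is replaced by an arbitrary measurable program $v(\cdot)$. Denote the corresponding sets and errors by $\widehat W_k$ and $\hat e_k$. Clearly $\widehat W_k\subset W_k$, so $\hat e_k\leq e_k$. Upper bounds for $e_k$ and lower bounds for $\hat e_k$ therefore hold for both forms.

We need three notions of convex geometry. Let $F,B\subset\R^n$ be convex compact sets. The set $F$ is a {\it summand} of $B$ if $B=F+F'$ for a convex compact set $F'$, that is, if $h_B-h_F$ is convex. We say that $F$ {\it slides in $B$ with accuracy $\varepsilon$} if for every unit vector $q$ there is $c\in\R^n$ such that
$$F+c\subset B,\qquad h_{F+c}(q)\geq h_B(q)-\varepsilon.$$
A summand slides with accuracy $0$ (compare \cite[Section 3.2]{Schneider}). Finally, $\omega_F(s)$ denotes the largest distance between two points of $F$ which have outer unit normals forming an angle at most $s$. This function is nondecreasing and subadditive, and $\omega_F(\pi)=\diam F$. In particular
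\begin{equation}\label{subadd}
\omega_F(t)\leq(1+t/s)\,\omega_F(s),\qquad s,t>0.
\end{equation}

\section{Main results}
Let the motions be simple. For a bounded function $g$ on $\BB$ denote by $\cav g$ the infimum of all affine functions which majorize $g$ on $\BB$. Define functions on $\BB$ by
\begin{equation}\label{rec}
\Phi_0\triangleq+\infty,\qquad \Phi_{k+1}^v\triangleq\cav\min\{D_v,\Phi_k\},\qquad \Phi_{k+1}\triangleq\inf_{v\in Q}\Phi_{k+1}^v.
\end{equation}
For $k\geq1$ they are nonnegative, concave and upper semicontinuous. Put $\mu_k\triangleq\max_{\BB}\Phi_k$.

\begin{Th}\label{th_rec}
For every game with simple motions the following statements hold.
\begin{enumerate}
\item $e_{(n+1)k}\leq\vartheta\mu_k$ for all $k\geq1$.
\item If $H$ is linear, there is a closed target $M\subset\{\vartheta\}\times\R^n$ such that $e_k(M)\geq\vartheta\mu_k$ for all $k\geq1$.
\item Let $P'$ and $Q'\subset R\BB$ be convex compact sets, and let $\tilde e_k$ be the error in the game $\dot x=f(u,v)+u'-v'$, where $u'\in P'$ and $v'\in Q'$ are additional controls of the first and second players. Then $\tilde e_{2(n+1)k}\leq\vartheta(\mu_k+2R/k)$. If $H=h_{Q'}-h_{P'}$, then also $\tilde e_k\geq\vartheta\mu_k$.
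\end{enumerate}
\end{Th}

For a single game with nonlinear $H$ we claim only the upper bound. Statement 3 shows in what sense it is still exact. If $H$ is a difference of support functions, then, up to a term $O(1/k)$ and a constant factor in $k$, the sequence $\vartheta\mu_k$ gives the worst order of error among the games which differ from the given one by separated terms.

In the next two theorems $C$ depends only on $n,\vartheta,S,L$, and $c>0$ depends only on $n,\vartheta$.

\begin{Th}\label{th_slide}
\begin{enumerate}
\item Let $B(x)\subset R\BB$ be convex compact sets, Lipschitz in $x$ with constant $L'$ in the Hausdorff metric. If every vectogram $F(x,v)$ of system (\ref{sys}) slides in $B(x)$ with accuracy $\varepsilon$, then
$$e_k\leq C\Bigl(\varepsilon+\frac{1+R+L'}{k}\Bigr),\qquad k\geq1.$$
\item Let $\mathcal P$ be a family of convex compact sets with nonempty interiors, $C^1$ boundaries and diameters at most $S$. Suppose that no convex compact set has all of them as summands. Then for every $G>0$ there is a game with simple motions such that $\|f\|\leq S$, the vectograms are translates of members of $\mathcal P$, and $\hat e_k\geq G/k$ for all large $k$.
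\end{enumerate}
\end{Th}

Thus, for such a family $\mathcal P$ of smooth sets, the method has order $1/k$ uniformly over the games (\ref{sys}) whose vectograms are translates of members of $\mathcal P$ if and only if these members are summands of one convex compact set. Any family becomes smooth after a ball is added to each member, and this does not affect the summand condition.

\begin{Th}\label{th_orders}
\begin{enumerate}
\item If $\omega_{F(x,v)}\leq\omega$ for all $x$ and $v$, then
$$e_k\leq C\bigl(k^{-1/2}\omega(k^{-1/2})+k^{-1}\bigr).$$
For every convex compact set $F_0$ and every $k$ there is a game with simple motions whose vectograms are congruent to $F_0$, such that $\|f\|\leq\diam F_0$ and
$$\hat e_k\geq c\,k^{-1/2}\omega_{F_0}(k^{-1/2}).$$
\item If $Q$ has at most $m$ elements, then $e_k\leq C\min\{m/k,\,k^{-1/2}\}$. For all $m\geq2$ and $k$ there is such a game with simple motions, $\|f\|\leq2$ and $\hat e_k\geq c\min\{m/k,\,k^{-1/2}\}$.
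\end{enumerate}
\end{Th}

The three theorems are proved at the end of Section 4. We now give some examples.

Let the second player move and rotate a fixed vectogram $F_0$ which is not a point. By (\ref{subadd}) we have $k^{-1/2}\omega_{F_0}(k^{-1/2})\geq\diam F_0/(5k)$. So the worst-case order is exactly $k^{-1/2}\omega_{F_0}(k^{-1/2})$. It equals $k^{-1/2}$ if and only if the boundary of $F_0$ contains a segment. It equals $1/k$ if and only if the support point is a Lipschitz function of the normal, as it is for an ellipsoid. For the unit ball of the $\ell^p$ norm, $2\leq p<\infty$, the function $\omega_{F_0}(s)$ has order $s^{1/(p-1)}$, and the error has order $k^{-p/(2p-2)}$. Hence every exponent between $1/2$ and $1$ occurs.

Next let the second player change the gains of the actuators:
$$\dot x=f_0(x,v)+f_1(x,u_0)+\sum_{i=1}^l u_i\,a_i(x,v)\,g_i(x),\qquad u_0\in P_0,\quad |u_i|\leq1,$$
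where $|a_i|\leq1$ and all functions are bounded, continuous and Lipschitz in $x$. The vectograms are summands of $B(x)=\co f_1(x,P_0)+\sum_i[-g_i(x),g_i(x)]$. So $e_k=O(1/k)$ for all closed, possibly moving, targets. If instead he can turn an actuator, as in the plane game $\dot x=uv$, $|u|\leq1$, $\|v\|=1$, the order is exactly $k^{-1/2}$. Indeed, for a segment $F_0$ the proof of Theorem \ref{th_orders} produces this game for every $k$.

\section{Some Estimates for Program Absorption Operator}
In Lemmas \ref{lm_cone}--\ref{lm_tree} the motions are simple. Fix a target $M$ and $r>0$. Let $Z_j$ be the set of pairs $(\tau,z)\in[0,\infty)\times r\BB$ such that either $\tau>\vartheta$ or
$$W_j[\vartheta-\tau]-z\subset\WW(M^r)[\vartheta-\tau].$$
The sets $Z_j$ increase with $j$, and $(\vartheta,0)\in Z_j$ implies $e_j(M)\leq r$.

\begin{Lm}\label{lm_cone}
Let $Y\subset Z_j$ be a nonempty convex compact set, $p\in[0,\infty)\times r\BB$ and $v\in Q$. Suppose that $D_v(q)\leq\theta$ for every $\zeta=(\theta,q)$ with $\langle\zeta,p\rangle>h_Y(\zeta)$. Then $p\in Z_{j+1}$.
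\end{Lm}
\begin{proof}
Let $p=(\tau_0,z_0)$. We may assume that $p\notin Y$ and $\tau_0\leq\vartheta$. The cone $K$ generated by $Y-p$ is convex and closed. Its polar cone consists of all $\zeta$ with $\langle\zeta,p\rangle\geq h_Y(\zeta)$. Adding to such $\zeta$ a small multiple of a vector which strictly separates $p$ from $Y$, we see that $D_v(q)\leq\theta$ on the whole polar cone. It follows that
\begin{equation}\label{answer}
\forall a\in F(v)\ \ \forall w\in Q\ \ \exists a'\in F(w):\quad(-1,a-a')\in K.
\end{equation}
Otherwise separation would give $(\theta,q)$ in the polar cone with $\langle q,a\rangle-h_{F(w)}(q)>\theta$, whereas the left side is at most $D_v(q)$.

Put $X\triangleq\co(Y\cup\{p\})$ and $X'\triangleq\{p+\lambda(y-p):y\in Y,\ \lambda\geq1\}$. These sets are closed, $X\cup X'=p+K$ and $X\cap X'=Y$. Hence a continuous curve in $p+K$ which starts in $X$ meets $Y$ before it can leave $X$.

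Let $t_0=\vartheta-\tau_0$ and $x_0\in W_{j+1}[t_0]$. Some $v$-motion $x(\cdot)$ from $(t_0,x_0)$ stays in $W_j$ until it reaches $M$ at a moment $\xi$. Consider the tube
$$T\triangleq\{(t,x(t)-z):t\in[t_0,\xi],\ (\vartheta-t,z)\in X\}.$$
Take a position in $T$ and $w\in Q$. By (\ref{answer}) and measurable selection there is a $w$-motion $y(\cdot)$ from this position such that the curve $(\vartheta-t,x(t)-y(t))$ has velocity in $K$. This curve stays in $p+K$. So it remains in $X$ either until it meets $Y$ or until the moment $\xi$. In the first case $y(\cdot)$ reaches $\WW(M^r)$ because $Y\subset Z_j$. In the second case $(\xi,y(\xi))\in M^r$. By (G) we get $T\subset\WW(M^r)$. In particular $(t_0,x_0-z_0)\in\WW(M^r)$.
\end{proof}

\begin{Lm}\label{lm_hold}
If $H\equiv0$ and the closed set $M$ does not meet $[0,\vartheta]\times\{x_0\}$, then $(0,x_0)\notin\WW(M)$.
\end{Lm}
\begin{proof}
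Let $x_0=0$ and suppose the contrary. Take a uniform partition $\{t_i\}$ with step $\Delta$. At the moment $t_i$ choose $v$ with $h_{F(v)}(x(t_i))=0$ and follow a $v$-motion in $\WW(M)$ up to $t_{i+1}$ or up to $M$. On this step $\|x(t)\|^2\leq\|x(t_i)\|^2+S^2\Delta^2$. We obtain a motion which reaches $M$ and satisfies $\|x(t)\|^2\leq S^2\vartheta\Delta$. For small $\Delta$ this is impossible.
\end{proof}

By a {\it tree} we mean a finite martingale in $\BB$. More precisely, it is a finite rooted tree with transition probabilities, whose vertices $\sigma$ carry points $q_\sigma\in\BB$, and the point of each nonterminal vertex is the mean of the points of its children. A vertex is {\it $(\delta,\alpha)$-active} if, for every $v\in Q$, its children $\sigma$ with $D_v(q_\sigma)\geq\delta$ have total probability at least $\alpha$.

\begin{Lm}\label{lm_tree}
Let $H\equiv0$ and $\delta,\alpha>0$. If in some tree the expected number of $(\delta,\alpha)$-active vertices on a path is at least $16k/\alpha$, then $\hat e_k\geq\alpha\delta\vartheta/8$.
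\end{Lm}
\begin{proof}
Let $N_\sigma$ be the expected number of active vertices on a path starting at $\sigma$. Put $N\triangleq\max_\sigma N_\sigma$ and $U(\sigma)\triangleq N_\sigma/N$. Let $U(\sigma)>1/2$. Run the path from $\sigma$ up to the first active vertex and make one more step; if there is no active vertex, stop at the terminal one. Call the resulting vertex $\sigma'$. An active vertex is met with probability at least $U(\sigma)$. Therefore
\begin{equation}\label{means}
\mathsf Eq_{\sigma'}=q_\sigma,\quad \mathsf EU(\sigma')\geq U(\sigma)-\frac1N,\quad \mathsf E\min\{D_v(q_{\sigma'}),\delta\}\geq\frac{\alpha\delta}2\quad\forall v\in Q.
\end{equation}

Put $\kappa\triangleq\alpha\delta/4$, $r\triangleq\kappa\vartheta/2$ and $\Delta\triangleq r/(k\delta)$. The inequality $N\geq16k/\alpha$ means that $4r/N\leq\kappa\Delta$. Let $M\triangleq[0,\vartheta]\times\{\|x\|\geq r\}$ and
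$$\ell_\sigma(x)\triangleq\langle q_\sigma,x\rangle+4r(U(\sigma)-1),\qquad J(t,x)\triangleq\max_\sigma\ell_\sigma(x)-\kappa t.$$
We have $|\max_\sigma\ell_\sigma(x)|\leq\|x\|$. If $\|x\|<r$, then a maximizing vertex satisfies $4r(1-U(\sigma))\leq2\|x\|$, so $U(\sigma)>1/2$.

Let $(t_*,x_*)\notin M$, let $\sigma$ be a maximizing vertex for $x_*$, and let $v(\cdot)$ be a program, extended beyond $\vartheta$ in any way. By (\ref{means}) there is a vertex $\sigma'$ such that
$$\ell_{\sigma'}(x_*)+\int_{t_*}^{t_*+\Delta}\min\{D_{v(t)}(q_{\sigma'}),\delta\}\,dt\geq\ell_\sigma(x_*)+\kappa\Delta.$$
Since $H\equiv0$, there is a motion with $\langle q_{\sigma'},\dot x(t)\rangle=D_{v(t)}(q_{\sigma'})\geq0$. Along it $J\geq J(t_*,x_*)-\delta\Delta$ on $[t_*,t_*+\Delta]$, and $J\geq J(t_*,x_*)$ at the right end. Repeating this step, we obtain a motion along which $J\geq J(t_*,x_*)-\delta\Delta$ until it reaches $M$ or the moment $\vartheta$.

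If $(\vartheta,x)\notin M$, then $J(\vartheta,x)<r-\kappa\vartheta=-r$. Hence, by induction on $j$, the set $\widehat W_j$ contains all positions with $J\geq-r+j\delta\Delta$. In particular $(0,0)\in\widehat W_k$. By Lemma \ref{lm_hold} this position is not in $\WW(M^{r'})$ for $r'<r$. So $\hat e_k\geq r$.
\end{proof}

The next two lemmas concern convex sets only.

\begin{Lm}\label{lm_ball}
Let $\omega_F(s)\leq\omega$, $R=8\omega/s$ and $\varepsilon=s\omega/2$. Then $F$ slides in $(R+\varepsilon)\BB$ with accuracy $\varepsilon$.
\end{Lm}
\begin{proof}
Let $q,q'$ be unit vectors forming an angle $t$, and let $a,a'$ be corresponding support points of $F$. By (\ref{subadd}) and the inequality $1-\cos t\geq2t^2/\pi^2$,
$$h_F(q')-\langle q',a\rangle\leq\langle q'-q,a'-a\rangle\leq\Bigl(t+\frac{t^2}s\Bigr)\omega\leq\Bigl(\frac s2+\frac{3t^2}{2s}\Bigr)\omega\leq\varepsilon+R(1-\langle q',q\rangle).$$
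So the translate $F-a+Rq$ lies in $(R+\varepsilon)\BB$. It contains the point $Rq$.
\end{proof}

A {\it split} is a representation $q=\lambda q_++(1-\lambda)q_-$ with $0<\lambda<1$ and $q_+\ne q_-$. The {\it gap} of a function $\varphi$ on this split is $\lambda\varphi(q_+)+(1-\lambda)\varphi(q_-)-\varphi(q)$. For a unit vector $e$ put $\Pi_e\triangleq\{q\in\BB:\langle q,e\rangle=1/2\}$.

\begin{Lm}\label{lm_dual}
Suppose that no convex compact set has all members of $\mathcal P$ as summands. Then for every $G$ there is a binary tree in some disc $\Pi_e$, with a set $F\in\mathcal P$ attached to each split, such that the expected sum of the gaps of the attached functions $h_F$ along a path exceeds $G$.
\end{Lm}
\begin{proof}
Suppose that all these expected sums are at most $G$. Fix $e$, and let $\Gamma(q)\in[0,G]$ be their supremum over the trees in $\Pi_e$ with root $q$. Joining two trees by a split, we see that $-\Gamma-h_F$ is convex on $\Pi_e$ for every $F\in\mathcal P$. So $-\Gamma$ is convex, and it is Lipschitz on a smaller closed concentric disc. Its positively homogeneous extension to the cone over the smaller disc is convex and Lipschitz. Hence it is the restriction of a sublinear function $\psi_e$ on $\R^n$. The functions $\psi_e-h_F$ are convex on this cone.

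The interiors of finitely many such cones cover $\R^n\setminus\{0\}$. Let $\psi$ be the sum of the corresponding $\psi_e$. Each $\psi-h_F$ is locally convex outside the origin. Since $n\geq2$, it is convex by continuity. So all members of $\mathcal P$ are summands of the set with support function $\psi$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_rec}]
{\it Statement 1.} Fix $M$, $k$ and $\eta>0$, and put $r\triangleq\vartheta(\mu_k+\eta)$. Let
$$G_j\triangleq\{(\theta,q)\in\R\times\BB:\theta\leq\Phi_j(q)+\eta\},\qquad Y_j\triangleq\{p:\langle\zeta,p\rangle\leq r\ \ \forall\zeta\in G_j\}.$$
Define $G_j^v$ and $Y_j^v$ in the same way from $\Phi_j^v$. The sets $G_j$, $G_j^v$ are convex, closed and contain $(-\infty,\eta]\times\BB$. So $Y_j$, $Y_j^v$ are convex compact subsets of $[0,\infty)\times r\BB$ containing the origin. Also $(\vartheta,0)\in Y_k$. It suffices to prove that $Y_j\subset Z_{(n+1)j}$ for all $j$ and then to let $\eta\to0$.

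We have $Y_0=\{0\}\times r\BB\subset Z_0$, since $W_0[\vartheta]=M[\vartheta]$. Suppose that the inclusion holds for $j$. We first check that
\begin{equation}\label{normal}
p\in Y_{j+1}^v,\quad\zeta=(\theta,q),\quad\langle\zeta,p\rangle>h_{Y_j}(\zeta)\quad\Longrightarrow\quad D_v(q)\leq\theta.
\end{equation}
By homogeneity we may assume that $h_{Y_j}(\zeta)\leq r<\langle\zeta,p\rangle$. Then $\zeta\in G_j$ by the bipolar theorem, and $\zeta\notin G_{j+1}^v$. Thus $\min\{D_v(q),\Phi_j(q)\}<\theta-\eta\leq\Phi_j(q)$, which gives (\ref{normal}).

The set $Y_{j+1}^v$ is described by the inequalities $\tau\geq0$ and
$$\langle q,z\rangle+\tau(\min\{D_v(q),\Phi_j(q)\}+\eta)\leq r\qquad\forall q\in\BB.$$
As $D_v$ is continuous in $v$, the union of these sets over $v$ is compact. Since $G_{j+1}=\bigcap_vG_{j+1}^v$, polarity gives $Y_{j+1}=\co\bigcup_vY_{j+1}^v$. A boundary point of this subset of $\R^{n+1}$ is a convex combination of at most $n+1$ points of the union. The same is true for all its points, because each $Y_{j+1}^v$ is convex and contains the origin.

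So let $p=\sum_{i=1}^m\lambda_ip_i$ be a convex combination with $m\leq n+1$, $\lambda_i>0$ and $p_i\in Y_{j+1}^{v_i}$. Put
$$Y^{(l)}\triangleq\sum_{i\leq l}\lambda_ip_i+\Bigl(\sum_{i>l}\lambda_i\Bigr)Y_j.$$
Then $Y^{(0)}=Y_j$ and $Y^{(m)}=\{p\}$. Every point of $Y^{(l)}$ has the form $p'+\lambda_lp_l$, where $p'+\lambda_lY_j\subset Y^{(l-1)}$. By (\ref{normal}), Lemma \ref{lm_cone} applies to this point, the set $p'+\lambda_lY_j$ and the control $v_l$. Hence $Y^{(l)}\subset Z_{(n+1)j+l}$ for all $l$, and $p\in Z_{(n+1)(j+1)}$.

{\it Statement 2.} Passing to a uniformly moving frame, we may assume that $H\equiv0$. Then $D_v=h_{F(v)}$. Take points $x_1,x_2,\ldots$ and put
$$M\triangleq\{\vartheta\}\times\{x:\|x-x_k\|\geq\vartheta\mu_k\ \ \forall k\}.$$
The points are chosen so far apart that the ball $x_k+S\vartheta\BB$ meets none of the balls $x_i+\vartheta\mu_i\BB$, $i\neq k$. Fix $k$, assume that $x_k=0$, and put $r\triangleq\vartheta\mu_k$. We claim that for $j\geq1$ the set $W_j$ contains
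$$E_j\triangleq\{(t,x):\|x\|\leq St,\ \max_{q\in\BB}[\langle q,x\rangle+(\vartheta-t)\Phi_j(q)]\geq r\}.$$
Let $j\geq0$, $(t,x)\in E_{j+1}$ and $v\in Q$. Passing to the concave envelope does not change the maximum of the sum of a function and a linear one. Therefore there is $q\in\BB$ with
$$\langle q,x\rangle+(\vartheta-t)\min\{D_v(q),\Phi_j(q)\}\geq r.$$
Move with a constant velocity $a\in F(v)$ such that $\langle q,a\rangle=D_v(q)$. This motion ends in $M$. It stays in $E_j$ if $j\geq1$, and in $W_0$ if $j=0$. The claim follows by induction. Now $(0,0)\in E_k\subset W_k$, and Lemma \ref{lm_hold} gives $e_k(M)\geq r$.

{\it Statement 3.} In the new game the Hamiltonian is $H+h_{P'}-h_{Q'}$, and $D_v$ is replaced by $D_v+D'_{v'}$, where $D'_{v'}(q)\triangleq h_{Q'}(q)-\langle q,v'\rangle\geq0$. Let $\widetilde\Phi_k$ and $\Psi_k$ be given by (\ref{rec}) for the families $D_v+D'_{v'}$ and $D'_{v'}$ respectively. Then $\widetilde\Phi_k\geq\Phi_k$, so the lower bound follows from statement 2.

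We have $\Psi_k\leq(R-h_{Q'})/k\leq2R/k$. Indeed, $D'_{v'}\leq R-\langle\cdot,v'\rangle$ gives this for $k=1$, and the inductive step follows from
$$\min\{D'_{v'},\Psi_k\}\leq\frac{D'_{v'}+k\Psi_k}{k+1}\leq\frac{R-\langle\cdot,v'\rangle}{k+1}.$$
Next, $\widetilde\Phi_{j+l-1}\leq\Phi_j+\Psi_l$ whenever $j+l\geq1$. This is trivial if $j=0$ or $l=0$. For the inductive step it is enough to check that
$$\min\{D_v+D'_{v'},\widetilde\Phi_{j+l-2}\}\leq\Phi_j^v+\Psi_l^{v'}.$$
At a point where $D_v\leq\Phi_{j-1}$ and $D'_{v'}\leq\Psi_{l-1}$, the right side is at least $D_v+D'_{v'}$. Where $D_v>\Phi_{j-1}$, it is at least $\Phi_{j-1}+\Psi_l\geq\widetilde\Phi_{j+l-2}$. The remaining case is symmetric. Taking $j=l=k$ and applying statement 1, we get the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_slide}]
{\it Statement 1.} Let $K_0(x)$ be the set of all $c\in\R^n$ such that $F(x,v)+c\subset B(x)$ for some $v$. It is compact. Put $K(x)\triangleq\co K_0(x)\subset(R+S)\BB$. For unit vectors $q$ we have
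\begin{equation}\label{K_supp}
h_{B(x)}(q)-H(x,q)-\varepsilon\leq h_{K(x)}(q)\leq h_{B(x)}(q)-H(x,q).
\end{equation}
The right inequality follows from the definition of $K_0(x)$. The left one is the sliding condition for a control $v$ with $D_v(x,q)=0$. From (\ref{K_supp}) we get
\begin{equation}\label{K_lip}
K(x)\subset K(x')+(\varepsilon+(L+L')\|x-x'\|)\BB.
\end{equation}
If $F(x,v)+c\subset B(x)$, then (\ref{K_supp}) also gives $D_v(x,q)\leq h_{K(x)}(q)-\langle q,c\rangle+\varepsilon\|q\|$. By separation, as in (\ref{answer}),
\begin{equation}\label{answer2}
\forall a\in F(x,v)\ \ \forall w\in Q\ \ \exists a'\in F(x,w):\quad a-a'\in K(x)-c+\varepsilon\BB.
\end{equation}

Two motions from one position stay within $2S\vartheta$ of each other, so $e_k\leq2S\vartheta$ for $k\geq1$. Thus we may assume that $k$ is large. Put $N\triangleq\lfloor k/(n+1)\rfloor$, $\Delta\triangleq\vartheta/N$, $t_i\triangleq i\Delta$, and assume that $L\Delta\leq1/2$. Define
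$$d_0\triangleq\Delta(R+S),\qquad\gamma_i\triangleq2\varepsilon+2L(\Delta(R+3S)+d_i),$$
$$d_{i+1}\triangleq d_i+\Delta\gamma_i+\Delta(\varepsilon+(L+L')S\Delta),\qquad r\triangleq\Delta(R+S)+d_N.$$
The discrete Gronwall inequality gives $r\leq C(\varepsilon+(1+R+L')/k)$. We prove by backward induction on $i$ that
\begin{equation}\label{claim}
x\in W_{(n+1)(N-i)}[t_i]\quad\Longrightarrow\quad x-\Delta K(x)-d_i\BB\subset\WW(M^r)[t_i].
\end{equation}
For $i=0$ this yields $W_k\subset\WW(M^r)$, since $0\in\Delta K(x)+d_0\BB$. For $i=N$ it holds because $W_0[\vartheta]=M[\vartheta]$.

Let $i<N$, $x_*\in W_{(n+1)(N-i)}[t_i]$ and $c_*\in K\triangleq K(x_*)$. Write $c_*$ as a convex combination $\sum_{j=1}^{n+1}\lambda_jc_j$, where $F(x_*,v_j)+c_j\subset B(x_*)$. Divide $[t_i,t_{i+1}]$ into consecutive intervals of lengths $\lambda_j\Delta$. Let $v(t)=v_j$ and $c(t)=c_j$ on the $j$-th of them. Applying the definition of $A_M$ at most $n+1$ times, we find a motion $x(\cdot)$ from $(t_i,x_*)$ under $v(\cdot)$ and a moment $\xi\leq t_{i+1}$ with the following property: either $(\xi,x(\xi))\in M$, or $\xi=t_{i+1}$ and $x(\xi)\in W_{(n+1)(N-i-1)}[\xi]$. Put
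$$X(t)\triangleq\int_t^{t_{i+1}}c(s)\,ds+(t-t_i)K+(d_i+(t-t_i)\gamma_i)\BB\subset\Delta K+(d_i+\Delta\gamma_i)\BB,$$
$$T\triangleq\{(t,x(t)-z):t\in[t_i,\xi],\ z\in X(t)\}.$$
We have $T[\xi]\subset\WW(M^r)[\xi]$. In the first case this holds since $X(\xi)\subset r\BB$. In the second case it follows from (\ref{K_lip}) and the inductive hypothesis.

Take $(t',y')\in T$ and $w\in Q$. The velocity $\dot x(t)$ is within $LS\Delta$ of $F(x_*,v(t))$. By (\ref{answer2}) there is a measurable function $a'(t)\in F(x_*,w)$ with
$$\dot x(t)-a'(t)\in K-c(t)+(\varepsilon+LS\Delta)\BB.$$
Choose a slide control which produces the velocity $a'(t)$ at the frozen point $x_*$. Let $y(\cdot)$ be the $w$-motion from $(t',y')$ generated by this control. Then
$$\|\dot y(t)-a'(t)\|\leq L\|y(t)-x_*\|\leq L\bigl(S\Delta+\Delta(R+S)+d_i+\Delta\gamma_i\bigr).$$
Since $L\Delta\leq1/2$, it follows that $\dot x-\dot y\in K-c(t)+\gamma_i\BB$. So $y(\cdot)$ stays in $T$ up to $\xi$. By (G) we obtain $T\subset\WW(M^r)$. As $T[t_i]=x_*-\Delta c_*-d_i\BB$, this proves (\ref{claim}).

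{\it Statement 2.} Take a tree from Lemma \ref{lm_dual}. Finitely many sets $F$ are attached to it, and its splits lie on finitely many lines. After a small homothety and a small translation we may assume that the tree lies in the relative interior of $\Pi_e$, and that the restrictions of these $h_F$ to $\Pi_e$ are differentiable at all points where two different lines cross. Here we use that gaps are continuous and that convex functions are differentiable almost everywhere.

Fix one of the lines, and a compact segment of it in the relative interior of $\Pi_e$ which contains all its splits. Let $m_F$ be the second derivative of $h_F$ along this segment. It is a finite measure with no atoms at the crossing points. Let $m$ be the least measure majorizing all $m_F$. The segment is a finite union of Borel sets on each of which $m$ equals one of the $m_F$. By regularity there are finitely many disjoint compact intervals $I$ without crossing points, and sets $F_I$, such that $\sum_Im_{F_I}(I)$ is as close as we wish to the total mass of $m$. Let $\varphi$ be a convex function on the segment with $\varphi''=\sum_Im_{F_I}|_I$. Do this for every line. If the approximation is close enough, the expected sum of the gaps of the functions $\varphi$ still exceeds $G$.

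All the intervals $I$ are pairwise disjoint. Choose $\beta_0>0$ so that their closed $3\beta_0$-neighborhoods in the hyperplane of $\Pi_e$ are disjoint too. Let $\Sigma_I$ be the set of unit vectors pointing to the neighborhood of $I$. Add one more index $I=0$, for which $\Sigma_0$ is the closure of the rest of the sphere and $F_0\in\mathcal P$ is arbitrary. Define the game as follows. A control of the second player is a pair $v=(I,a)$, where $a$ is a support point of $F_I$ with a normal in $\Sigma_I$. The first player chooses $u=(u_I)\in\prod_IF_I$, and $f(u,v)\triangleq u_I-a$. Then $F(v)=F_I-a$, $\|f\|\leq S$ and $H\equiv0$.

Every boundary point of $F_I$ has only one unit normal. So $h_{F_I}$ is strictly convex on $\Pi_e$, and $D_{(I,a)}$ vanishes only on one ray, whose direction lies in $\Sigma_I$. By compactness there is $\delta_0>0$ with two properties:
\begin{enumerate}
\item[(a)] every $h_{F_I}$ has gap at least $\delta_0$ on each symmetric split in $\Pi_e$ of half-length at least $\beta_0$;
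\item[(b)] $D_{(I',a)}\geq\delta_0$ within distance $2\beta_0$ of an interval $I$, whenever $I'\neq I$.
\end{enumerate}
Let $0<\delta\leq\delta_0$. Then every symmetric split in one of our segments on which $\varphi$ has gap $\delta$ is $(\delta,1/2)$-active. Indeed, since $D_v\geq0$, one of the two children has $D_v\geq\delta$ as soon as the gap of $D_v$ is at least $\delta$. So long splits are covered by (a). A split of half-length less than $\beta_0$ meets exactly one interval $I$. On it $h_{F_I}$ has gap at least $\delta$, and the other controls are covered by (b).

Now replace each split of the tree by a walk between $q_-$ and $q_+$, stopped at these points. At every step make the longest symmetric split which stays in $[q_-,q_+]$ and on which $\varphi$ has gap at most $\delta$. A step with gap less than $\delta$ ends the walk with probability at least $1/2$, so the expected number of such steps is at most $2$. The expected number of the other steps is finite, since $\varphi$ is bounded. Hence the walk ends almost surely, with the probabilities of the original split. If $g$ is the gap of $\varphi$ on that split, the expected number of active steps is at least $g/\delta-2$. Cut every walk after sufficiently many steps and complete it by a direct split to $q_\pm$. We get a finite tree with at least $G/\delta-C'$ active vertices in expectation, where $C'$ does not depend on $\delta$.

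For large $k$ take $\delta=G/(64k)$. Lemma \ref{lm_tree} gives $\hat e_k\geq G\vartheta/(1024k)$. Since $G$ is arbitrary, the statement follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_orders}]
The upper bound in statement 1 follows from Theorem \ref{th_slide} and Lemma \ref{lm_ball} with $s=k^{-1/2}$. As $\omega_{F(x,v)}\leq2S$, it gives $e_k\leq Ck^{-1/2}$ for every game. If $Q$ has at most $m$ elements, apply Theorem \ref{th_slide} to $B(x)=\sum_{v\in Q}F(x,v)$ with $\varepsilon=0$, $R=mS$ and $L'=mL$. This gives $e_k\leq Cm/k$.

{\it The lower bound in statement 1.} Put $s\triangleq1/(23n\sqrt k)$ and $\ell\triangleq\omega_{F_0}(s)$. We may assume that $\ell>0$. Choose $a,a'\in F_0$ with $\|a-a'\|=\ell$ and with normals $q,q'$ forming an angle at most $s$. Then $\langle q,a-a'\rangle\leq\langle q-q',a-a'\rangle\leq s\ell$. So the midpoint of $[a,a']$ is within $s\ell/2$ of a supporting hyperplane. Let $a_0$ be a boundary point of $F_0$ nearest to this midpoint; its distance from the midpoint is at most $s\ell/2$. Consider the game
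$$\dot x=v(u-a_0),\qquad u\in F_0,\quad v\in SO(n).$$
Here $H\equiv0$, because $a_0$ is a boundary point. With $e\triangleq(a-a')/\ell$ we have
$$D_v(p)\geq\frac\ell2\bigl(|\langle p,ve\rangle|-s\bigr),\qquad p\in\BB.$$

Take the random walk from $0$ which moves by $\beta\triangleq2s\sqrt n$ in one of the $2n$ coordinate directions with equal probabilities, until it leaves $\frac12\BB$. Some coordinate of $ve$ is at least $1/\sqrt n$ in absolute value. So at least one child $p$ of each nonterminal vertex has $|\langle p,ve\rangle|\geq2s$. Thus these vertices are $(s\ell/2,1/(2n))$-active. The expected number of steps is at least $1/(4\beta^2)>32nk$, and it remains greater than $32nk$ if the walk is cut late enough. Lemma \ref{lm_tree} gives $\hat e_k\geq\vartheta s\ell/(32n)$. It remains to note that $\ell\geq\omega_{F_0}(k^{-1/2})/(23n)$ by subadditivity.

{\it The lower bound in statement 2.} It is enough to consider $2\leq m\leq\sqrt{160k}$; for larger $m$ we use $\lfloor\sqrt{160k}\rfloor$ controls. In a coordinate plane put $g_i\triangleq(-i/m,1)$ for $0<i<m$, and $g_0=g_m\triangleq0$. Let $Q=\{1,\ldots,m\}$ and
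$$F(j)\triangleq\co\{0,\,g_j,\,-g_{j-1}\}.$$
For a given $q$, the least $j\geq1$ with $\langle q,g_j\rangle\leq0$ satisfies $h_{F(j)}(q)=0$. So $H\equiv0$. At the points $q=\frac12(1,y)$, $0\leq y\leq1$, the number $D_j(q)$ is half the distance from $y$ to $[(j-1)/m,j/m]$.

Let $l\triangleq\lceil160k/m^2\rceil$ and $\beta\triangleq1/(ml)$. Take the symmetric random walk in $y$ with step $\beta$ from $y_0=\lfloor m/2\rfloor/m$, stopped at $0$ and $1$. Its vertices at the points $i/m$, $0<i<m$, are $(\beta/2,1/2)$-active. The piecewise linear interpolation of $y^2$ with nodes $i/m$ has gap $\beta/m$ at each of these vertices and gap $0$ at the others. So their expected number is $y_0(1-y_0)m/\beta\geq2m^2l/9>32k$. Cutting the walk and applying Lemma \ref{lm_tree}, we obtain
$$\hat e_k\geq\frac{\vartheta}{32ml}\geq\frac{\vartheta m}{10240\,k}.\qedhere$$
\end{proof}

\end{document}
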